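\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DX}{D_{\X}}
\newcommand{\DU}{D_{\U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Rates for Learning across Data Owners\\ with Joint Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic convex optimization in which several data owners learn one shared parameter and one personalized parameter each, under user-level joint differential privacy. We improve the excess loss bound of Huang et al.~\cite{HJL} for this problem and prove lower bounds that match ours up to logarithmic factors, in the worst case over the personalized dimension. The optimal rate has two new features. First, the privacy cost of personalization is capped by a term proportional to the geometric mean of the diameters of the two parameter domains. This gives a polynomial improvement already at the record level. Second, the privacy cost of the shared parameter falls by the square root of the number of records per user once each owner has on the order of $\log(1/\delta)/\eps$ users, and in general not before. The upper bounds need no smoothness and no relation between the owners' distributions.
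\end{abstract}

\section{Introduction}

Organizations that serve different populations can often share much of a model and fit the rest separately. Each organization may use its own users' data freely, but what it reveals to the others must protect those users. Joint differential privacy (joint-DP) \cite{KPRU} formalizes this requirement.

Jain et al.~\cite{JRS} applied this notion to personalized linear regression. Huang, Jiang, Liu, Mahdian, Mao and Mirrokni~\cite{HJL} considered general stochastic convex optimization (SCO) with many users per owner. They gave an upper bound on the excess loss and asked for better bounds or lower bounds. This paper provides both.

\subsection{Our Contributions}

\paragraph{Problem setting.}
We use the model of \cite{HJL}. There are $n$ owners. Owner $j$ has a dataset $\calS_j$ of $m$ i.i.d.\ records from a distribution $\mathcal P_j$, divided among $r$ users with $b=m/r$ records each. The datasets are independent, and $N=nr$ is the total number of users. The personalized and shared parameters lie in compact convex sets $\X\subset\mathbb R^k$ and $\U\subset\mathbb R^\ell$, of diameters $\DX$ and $\DU$. The loss $h(x,u,z)$ is convex and $L$-Lipschitz in $(x,u)$. The objective is
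\[
f(x,u)=\frac1n\sum_{j=1}^n f_j(x_j,u),\qquad f_j(x_j,u)=\E_{z\sim\mathcal P_j}\,h(x_j,u,z).
\]
The excess population loss of an output $(x_1,\dots,x_n,u)$ is $\E f(x,u)-\min f$. In \cite{HJL} the functions $f_j$ are assumed to have minimizers with a common shared part $u^*$. Our upper bounds do not use this assumption, and our lower bounds hold under it.

\paragraph{User-level joint differential privacy.}
Replacing all records of one user of owner $j$ may change $x_j$ arbitrarily, but must leave the distribution of the remaining output nearly unchanged. Our algorithms work in the billboard model \cite{HHRRW}: a trusted server publishes a differentially private $u$, and owner $j$ computes $x_j$ from $u$ and $\calS_j$.

\paragraph{Our theoretical result.}
Set
\[
R=\sqrt{n\DX^2+\DU^2},\qquad \nu=\min\{n,\ell\},\qquad
p=\frac{\sqrt\ell}{\eps nr},\qquad q=\frac{p}{\sqrt b}=\frac{\sqrt\ell}{\eps n\sqrt{mr}} .
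\]
The main theorem of \cite{HJL} states the bound
\begin{equation}\label{eq:old}
O\Big(LR\Big(\frac1{\sqrt{nm}}+p\sqrt{\log(b/\delta)}\Big)\Big).
\end{equation}
Our rates are expressed through
\[
\Gamma=\min\Big\{q\sqrt\nu\,\DX,\ \sqrt{q\DX\DU}\Big\},\qquad
\Psi(t)=\frac{\DX}{\sqrt m}+\min\Big\{\DU,\ \frac{\DU}{\sqrt{nm}}+t\DU+\Gamma\Big\}.
\]

\begin{theorem}[User-level joint-DP, informal]\label{thm:informal}
Let $0<\eps\le10$ and $0<\delta\le c(nm)^{-2}$. In the worst case over $k$, and up to a factor $O(\log^2(1/\delta))$, the optimal excess population loss under user-level $(\eps,\delta)$ joint-DP is
\[
\begin{cases}
L\,\Psi(q)&\text{if } r\ge C\log(1/\delta)/\eps,\text{ or if } r=m,\\
L\,\Psi(p)&\text{if } r\le \log(1/\delta)/(4\eps)\text{ and }\ell\ge C(1+r\eps).
\end{cases}
\]
Here $c$ and $C$ are absolute constants.
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. The privacy cost in \eqref{eq:old} consists of $p\sqrt n\DX$ and $p\DU$, and both parts improve. The first becomes $\Gamma$ for every $r$. The second becomes $q\DU$ when owners have enough users. The upper bounds hold for all $k$. They are statistical results: the algorithm for general $b$ enumerates subsets of users, and we do not claim polynomial running time.

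\paragraph{Techniques.}
A user influences $u$ both directly and through the owner's personalized parameter. To control both, we minimize over the personalized parameters and sample only $u$ from a Gibbs distribution. The hidden minimizers turn out to concentrate as well as if they had been sampled too. The geometric mean comes from limiting how strongly one owner can pull on $u$. For the gain of $\sqrt b$, we bound the effect of all small deletions of users by a single function, and sample from an envelope of the resulting densities.

\subsection{Related Work}

The closest work is \cite{HJL}, and we know of no later improvement of \eqref{eq:old} in that model. Its algorithm adds no noise to $x_j$, so a record can affect later shared gradients through $x_j$. The DP-SGD accounting quoted there does not address this effect. We do not rely on it, and Theorem~\ref{thm:main}(a) implies \eqref{eq:old} independently. The appendix of \cite{HJL} also states a bound for smooth losses with privacy term $\widetilde O(LRq\sqrt\ell)$. Bietti et al.~\cite{BWD} treat smooth losses with one user per owner, and obtain a privacy term of order $p$. Private learning of shared linear representations is studied in \cite{JRS,SZB}.

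When all users have the same distribution and nothing is personalized, the gain of $\sqrt b$ is well understood \cite{LSA,GKK,AL,LLA}. Asi and Liu~\cite{AL} attain $\widetilde O(L\DU(1/\sqrt{nm}+q))$ for nonsmooth losses with $\widetilde O(1/\eps)$ users, and Lowy~\cite{Lowy} extends this to heavy tails. These algorithms use the closeness of all users' average gradients to a common vector, which fails across owners. A threshold of $\log(1/\delta)/\eps$ on the \emph{total} number of users is known for mean estimation \cite{EMN}. Ours concerns the number of users \emph{per owner}, however many owners there are.

We use several existing ideas. The regularized exponential mechanism, and its analysis by concentration and stability, are due to Gopi, Lee and Liu~\cite{GLL}. Deriving concentration from the Pr\'ekopa--Leindler inequality goes back to Maurey~\cite{Mau}; see also \cite{BL}. From Ghazi et al.~\cite{GKK}, who build on \cite{KL}, we take the random allocation of records to users and the search for a deletion-stable subset. Their privacy term scales as $\eps^{-5/2}$, whereas our envelope gives $\eps^{-1}$. Its exponential weights resemble the extension theorem of \cite{BCSZ}. The black-box evaluator of \cite{AAS} also uses deletions, at a depth polynomial in the dimension. Our lower bounds use fingerprinting \cite{BUV,DSSUV,KLSU}. That a common minimizer need not help private optimization was observed at the record level in \cite{ACCD}.

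\section{Preliminaries}

Two datasets are \emph{neighbors} if they differ only in the records of one user. Record-level privacy is the case $r=m$.

\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(\calS)\in O]\le e^\eps\Pr[\mathcal A(\calS')\in O]+\delta$ for all neighbors $\calS,\calS'$ and all events $O$.
\end{definition}

\begin{definition}[Joint differential privacy]
An algorithm is $(\eps,\delta)$ joint-DP if, for every $j$, the same inequality holds for the output with $x_j$ removed whenever the differing user belongs to owner $j$.
\end{definition}

\paragraph{Standard facts.}
We use the following results.
\begin{itemize}
\item[(F1)] (Pr\'ekopa--Leindler; see \cite{BL}.) If nonnegative measurable functions on $\mathbb R^\ell$ satisfy $\phi_0(\frac{u+u'}2)^2\ge\phi_1(u)\phi_2(u')$ for all $u,u'$, then $(\int\phi_0)^2\ge\int\phi_1\int\phi_2$.
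\item[(F2)] (\cite[Lemma 6.1]{GLL}.) If $V$ is convex on a convex body in $\mathbb R^\ell$ and $\pi\propto e^{-\beta V}$, then $\E_\pi V\le\min V+\ell/\beta$.
\item[(F3)] (\cite[Theorem 4]{Hoe}.) The expectation of a continuous convex function of a sample sum from a finite population is no larger without replacement than with replacement.
\item[(F4)] (Group privacy \cite{DR}.) An $(\eps,\delta)$-DP algorithm is $(t\eps,te^{t\eps}\delta)$-DP for changes of $t$ users.
\end{itemize}

Call a random variable $a$ \emph{$s$-subgaussian} if $\E e^{t(a-\E a)}\le e^{t^2s^2}$ for all real $t$. This holds if $|a|\le s$, and the parameters add under sums of arbitrarily dependent variables. If $a$ is $s$-subgaussian under $\pi$, then for every distribution $\pi'$,
\begin{equation}\label{eq:sg}
\E_\pi e^{(a-\E_\pi a)^2/(8s^2)}\le2,\qquad |\E_{\pi'}a-\E_\pi a|\le2s\sqrt{\KL(\pi'\|\pi)} .
\end{equation}
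The first bound follows by averaging the definition over a Gaussian $t$. The second follows from the variational formula for $\KL$.

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may differ between statements.

\section{$(\eps,\delta)$ Joint-DP Algorithms}

\subsection{Joint-DP by Partial Minimization}

In the algorithms and proofs of this section we rescale to $L=1$ and assume $\eps\le1$, which costs a constant factor. We translate so that $0\in\X$ and $0\in\U$. Passing to its span, we assume that $\U$ has nonempty interior. We extend $h(\cdot,\cdot,z)$ to a convex $1$-Lipschitz function on $\mathbb R^{k+\ell}$. When $\DX=0$, all terms involving $x$ or $\lambda$ below are omitted.

For a target error $\alpha>0$, set $\lambda=\alpha/\DX^2$, $\mu=\alpha/\DU^2$ and $\beta=\ell/\alpha$. For a nonempty collection $T$ of records, let
\[
W(u;T)=\min_{x\in\X}\ \frac1{|T|}\sum_{z\in T}h(x,u,z)+\frac\lambda2\|x\|^2 ,
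\]
and let $W(u;\emptyset)=0$. This function is convex and $1$-Lipschitz in $u$. Write $W_j(u)=W(u;\calS_j)$, and let $x_j(u)$ be the corresponding minimizer. Our basic distribution on $\U$ is
\begin{equation}\label{eq:pi}
\pi(u)\propto e^{-\beta V(u)},\qquad V(u)=\frac1n\sum_{j=1}^nW_j(u)+\frac\mu2\|u\|^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Sample the shared parameter, then personalize}\label{alg}
\begin{algorithmic}[1]
\STATE Each owner reserves $\lfloor b/2\rfloor$ records of each user if $b\ge2$, and $\lfloor r/2\rfloor$ users if $b=1$.
\STATE From the other records, the server draws $u$ according to \eqref{eq:pi}, or one of its variants defined below, and publishes it.
\STATE With $u$ fixed, owner $j$ obtains $x_j$ by one pass of averaged projected SGD over its reserved records. If $m=1$, it takes $x_j=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Record-level and user-level joint-DP]\label{thm:main}
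Let $0<\eps\le10$ and $0<\delta\le1/2$. Put $p_\delta=p\sqrt{\log(1/\delta)}$ and $\Lambda=\log(enm/\delta)$. For every $k$, each of the following excess population losses is achieved by a user-level $(\eps,\delta)$ joint-DP instance of Algorithm~\ref{alg}:
\begin{itemize}
\item[(a)] $O\Big(L\Big(\dfrac R{\sqrt{nm}}+p_\delta\DU+\min\big\{p_\delta\sqrt n\DX,\ \sqrt{p_\delta\DX\DU}\big\}\Big)\Big)$, for every $r$;
\item[(b)] $O(L\Lambda^2\,\Psi(p))$, for every $r$;
\item[(c)] $O(L\Lambda^2\,\Psi(q))$, if $r\ge C\Lambda/\eps$.
\end{itemize}
\end{theorem}

We first reduce the theorem to the choice of $u$. Define
\[
F_j(u)=\min_{x\in\X}f_j(x,u),\qquad \err(u)=\frac1n\sum_jF_j(u)-\min f\ \in[0,\DU].
\]
If $m\ge2$, each owner reserves at least $m/3$ records, and these are independent of $u$. The usual SGD guarantee therefore bounds the excess loss by $\E\,\err(u)+O(\DX/\sqrt m)$. For $m=1$ this bound is trivial. If $u$ is DP, the algorithm is joint-DP by post-processing. Reserving records changes $m$, $r$ and $b$ by at most a factor of two. So from now on these letters and $\calS$ refer to the unreserved data, and our task is to release a DP point $u$ with small $\E\,\err(u)$.

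The first lemma is the reason that $k$ never appears.

\begin{lemma}[Concentration of the hidden minimizers]\label{lem:conc}
Fix the data and an owner $j$, and let $\psi$ be $1$-Lipschitz on $\X\times\U$. Under $\pi$, the variable $a(u)=\psi(x_j(u),u)$ is $(R/\sqrt\ell)$-subgaussian. It is also $\sigma$-subgaussian, where $\sigma=(\DU+\sqrt\nu\DX)/\sqrt\ell$. If $\psi$ depends only on $u$, it is $(\DU/\sqrt\ell)$-subgaussian.
\end{lemma}

\begin{proof}
For $u,u'\in\U$, put $Q=\frac\lambda n\|x_j(u)-x_j(u')\|^2+\mu\|u-u'\|^2$. At $(u+u')/2$, use for each owner the midpoint of its two minimizers. This gives
\[
V\Big(\frac{u+u'}2\Big)\le\frac{V(u)+V(u')}2-\frac Q8 .
\]
By Cauchy--Schwarz, $|a(u)-a(u')|\le G\sqrt Q$ with $G^2=n/\lambda+1/\mu=R^2/\alpha$. Hence, for real $t$,
\[
\frac t2\big(a(u)-a(u')\big)-\frac{\beta Q}8\le\frac{t^2G^2}{2\beta}.
\]
Apply (F1) to $\phi_1=e^{ta-\beta V}$, $\phi_2=e^{-ta-\beta V}$ and $\phi_0=e^{t^2G^2/(2\beta)-\beta V}$, all set to zero outside $\U$. We obtain $\E e^{ta}\,\E e^{-ta}\le e^{t^2G^2/\beta}$. Since $\E e^{-ta}\ge e^{-t\E a}$ and $G^2/\beta=R^2/\ell$, the first claim follows.

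If $\psi$ depends only on $u$, we may take $G^2=1/\mu$, which gives the third claim. The second follows from the first when $\nu=n$. When $\nu=\ell$, write $a(u)$ as $\psi(0,u)$ plus a term of absolute value at most $\DX$.
\end{proof}

\begin{lemma}[Small perturbations]\label{lem:pert}
Let $\pi$ and $\pi'\propto\pi e^{-a+\omega}$ be probability densities, where $a$ is $s$-subgaussian under $\pi$ and $0\le\omega\le s^2$. Then $\KL(\pi'\|\pi)\le6s^2$. If $s\le\eps/\sqrt{32\log(1/\delta)}$, then $\pi'(O)\le e^\eps\pi(O)+\delta$ for every event $O$.
\end{lemma}

\begin{proof}
We may center $a$. By Jensen's inequality the normalizing constant is then at least $1$, so $\E_\pi(\pi'/\pi)^t\le e^{(t^2+t)s^2}$ for $t\ge0$. The first claim follows from $\KL(\pi'\|\pi)\le\log\E_\pi(\pi'/\pi)^2$. For the second, take $t=4\log(1/\delta)/\eps\ge2$. Markov's inequality gives
\[
\pi'\{\pi'/\pi>e^\eps\}\le e^{-(t-1)\eps+(t^2+t)s^2}\le e^{-t\eps/2+2t^2s^2}\le e^{-t\eps/4}=\delta.\qedhere
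\]
\end{proof}

Following \cite{GKK}, we view each owner's data as generated in two steps. First its $m$ records are drawn. Then an independent uniformly random partition allocates them to the $r$ users. Neither $\pi$ nor $x_j(\cdot)$ depends on the allocation.

\begin{lemma}[Random allocation]\label{lem:alloc}
Let $J$ be a uniformly random $b$-element subset of $[m]$.
\begin{itemize}
\item[(i)] Let $a_1,\dots,a_m$ be centered $s$-subgaussian variables, arbitrarily dependent but jointly independent of $J$, with average $\bar a$. Then $\xi=\frac1b\sum_{z\in J}a_z-\bar a$ satisfies $\E e^{t\xi}\le2$ whenever $t^2\le b/(32s^2)$.
\item[(ii)] Let $w_1,\dots,w_m$ be fixed vectors of norm at most $1$, with average $\bar w$. Then $\chi=\frac1b\sum_{z\in J}w_z-\bar w$ satisfies $\E e^{b\|\chi\|^2/32}\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the $a_z$. By (F3), the inequality $e^y\le y+e^{y^2}$, and Jensen's inequality,
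\[
\E_Je^{t\xi}\le\Big(\frac1m\sum_ze^{t(a_z-\bar a)/b}\Big)^b
\le\Big(\frac1m\sum_ze^{t^2(a_z-\bar a)^2/b^2}\Big)^b
\le\frac1m\sum_ze^{t^2(a_z-\bar a)^2/b}.
\]
Each $a_z-\bar a$ is centered and $2s$-subgaussian, so \eqref{eq:sg} gives (i). For (ii), apply (i) with $a_z$ the inner product of $w_z$ and one standard Gaussian vector, $s^2=1/2$ and $t^2=b/16$. Then integrate out the Gaussian.
\end{proof}

\subsubsection{Record-Level Joint-DP}

We now prove part (a). It is most useful when $r=m$, but we allow any $r$.

\begin{proposition}\label{prop:basic}
Let $u\sim\pi$. If $\alpha\ge R/\sqrt{nm}$, then $\E\,\err(u)\le14\alpha$. If $\alpha\ge12Rp_\delta$, then $u$ is $(\eps,\delta)$-DP.
\end{proposition}

\begin{proof}
Replace a fraction $\varphi$ of owner $j$'s records, and mark the new objects with primes. The owner's empirical loss changes by a $2\varphi$-Lipschitz function $\psi$. Strong convexity in $x$ gives
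\begin{equation}\label{eq:stab}
\|x_j(u)-x'_j(u)\|\le\frac{2\varphi}\lambda,\qquad
0\le W_j(u)+\psi(x_j(u),u)-W'_j(u)\le\frac{2\varphi^2}\lambda .
\end{equation}
Thus $\pi'\propto\pi e^{-a+\omega}$, where $a=\frac\beta n\psi(x_j(u),u)$. By Lemma~\ref{lem:conc} and \eqref{eq:stab}, $a$ is $s$-subgaussian with
\[
s=\frac{2\varphi R\sqrt\ell}{n\alpha},\qquad\text{and}\qquad 0\le\omega\le\frac{2\varphi^2\ell\DX^2}{n\alpha^2}\le s^2 .
\]
Lemma~\ref{lem:pert} with $\varphi=1/r$ proves privacy.

For utility, let $f_\calS$ be the empirical version of $f$, and let $x(u)=(x_j(u))_{j\le n}$. By (F2),
\[
\E f_\calS(x(u),u)\le\E V(u)\le\E\min V+\alpha\le\min f+2\alpha .
\]
We bound the generalization gap by stability \cite{BE}. Replace one record of owner $j$ by an independent copy $z'$. Exchanging the two records shows that $\E[f(x(u),u)-f_\calS(x(u),u)]$ is the average, over all record positions, of
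\[
\E\big[\E_\pi h(x_j(u),u,z')-\E_{\pi'}h(x'_j(u),u,z')\big].
\]
Take $\varphi=1/m$. Change $x'_j$ to $x_j$ using \eqref{eq:stab}. Then change $\pi'$ to $\pi$ using \eqref{eq:sg} and Lemmas~\ref{lem:conc} and~\ref{lem:pert}. The gap is at most
\[
\frac2{\lambda m}+\frac{2R}{\sqrt\ell}\cdot\sqrt6\cdot\frac{2R\sqrt\ell}{nm\alpha}\le\frac{12R^2}{nm\alpha}\le12\alpha .
\]
The claim follows because $\err(u)\le f(x(u),u)-\min f$.
\end{proof}

The same exchange argument at a fixed $u$ shows that, when $T$ consists of i.i.d.\ records from $\mathcal P_j$,
\begin{equation}\label{eq:bias}
F_j(u)-\frac{2\DX^2}{\alpha|T|}\le\E W(u;T)\le F_j(u)+\frac\alpha2 .
\end{equation}

The next variant produces the geometric mean. It applies Moreau smoothing in $u$ to each owner's objective, and a Lipschitz regularization in $x$ to each user's loss.

\begin{proposition}\label{prop:smooth}
Let $\DX>0$ and $\tau_0=\min\{1,\sqrt{32\log(2m)/b}\}$. Suppose that
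\[
\alpha\ge C\Big(\frac\DX{\sqrt m}+\frac\DU{\sqrt n}+p_\delta\DU+\sqrt{\tau_0\,p_\delta\DX\DU}\Big).
\]
Then there is an $(\eps,\delta)$-DP release $u$ with $\E\,\err(u)=O(\alpha)$.
\end{proposition}

\begin{proof}
Let $I_j$ be the set of owner $j$'s users, let $g_i$ be the average loss of user $i$, and put $\tau=\tau_0+\lambda\DX$. Define
\begin{align*}
\widetilde g_i(x,v)&=\min_{y\in\X}\ g_i(y,v)+\tau\|x-y\|,\\
\widetilde W_j(u)&=\min_{x\in\X,\ v\in\mathbb R^\ell}\ \frac1r\sum_{i\in I_j}\widetilde g_i(x,v)+\frac\lambda2\|x\|^2+\frac1{2\alpha}\|v-u\|^2 .
\end{align*}
Each $\widetilde g_i$ is jointly convex, $\tau$-Lipschitz in $x$ and $1$-Lipschitz in $v$. Hence $\widetilde W_j$ is the Moreau envelope of a convex $1$-Lipschitz function. It is convex and $1$-Lipschitz, with gradient $(u-v)/\alpha$ at the minimizing $v$.

We sample from \eqref{eq:pi} with $\widetilde W_j$ in place of $W_j$. This is the basic distribution for an auxiliary problem with no personalized parameter and one record per owner, namely the whole of $\calS_j$.

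\emph{Privacy.} Fix $u$ and replace one user. Let $(\Delta x,\Delta v)$ be the change in the minimizer. Adding the two strong convexity inequalities gives
\[
\lambda\|\Delta x\|^2+\frac{\|\Delta v\|^2}\alpha\le\frac2r\big(\tau\|\Delta x\|+\|\Delta v\|\big).
\]
By Cauchy--Schwarz, the left side is at most $\frac4{r^2}(\tau^2/\lambda+\alpha)$. Therefore
\[
\|\nabla\widetilde W_j(u)-\nabla\widetilde W'_j(u)\|=\frac{\|\Delta v\|}\alpha\le\frac2r\Big(1+\frac{\tau\DX}\alpha\Big)=\frac2r\Big(2+\frac{\tau_0\DX}\alpha\Big).
\]
By Lemma~\ref{lem:conc} for the auxiliary problem, $\frac\beta n(\widetilde W'_j-\widetilde W_j)$ is subgaussian with parameter $\frac{2\eps p\DU}\alpha(2+\tau_0\DX/\alpha)$. Lemma~\ref{lem:pert} with $\omega=0$ and the assumption on $\alpha$ give privacy.

\emph{Utility.} Since $\alpha\ge\DU/\sqrt n$, Proposition~\ref{prop:basic} bounds the error in the auxiliary problem by $14\alpha$. It remains to prove that $|\E\widetilde W_j(u)-F_j(u)|=O(\alpha)$ for every fixed $u$.

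Let $\widehat W$ be the minimum defining $\widetilde W_j(u)$ with $g_i$ in place of $\widetilde g_i$, attained at $(\hat x,\hat v)$. The Lipschitz property in $v$ gives $W_j(u)-\alpha/2\le\widehat W\le W_j(u)$. Also $\widetilde W_j(u)\le\widehat W$, with equality if $\tau_0=1$. By \eqref{eq:bias}, it suffices to bound $\E[\widehat W-\widetilde W_j(u)]$ when $\tau_0<1$.

By optimality, we can choose subgradients of the $m$ record losses at $(\hat x,\hat v)$ with two properties. Their $v$-components average to $(u-\hat v)/\alpha$, and their $x$-components $w_z$ satisfy
\begin{equation}\label{eq:opt}
\ip{\bar w+\lambda\hat x}{y-\hat x}\ge0\qquad\text{for all }y\in\X .
\end{equation}
Make this choice before the records are allocated. Let $\chi_i$ be the average of $w_z-\bar w$ over user $i$, so that $\sum_{i\in I_j}\chi_i=0$. For any $x,y_i\in\X$ and any $v$, convexity and then \eqref{eq:opt} give
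\begin{align*}
&\frac1r\sum_ig_i(y_i,v)+\frac\lambda2\|x\|^2+\frac{\|v-u\|^2}{2\alpha}-\widehat W\\
&\qquad\ge\frac1r\sum_i\ip{\chi_i+\bar w}{y_i-\hat x}+\lambda\ip{\hat x}{x-\hat x}
\ \ge\ \frac1r\sum_i\ip{\chi_i-\lambda\hat x}{y_i-x}.
\end{align*}
Add $\frac\tau r\sum_i\|x-y_i\|$ and minimize. We obtain
\[
\widehat W-\widetilde W_j(u)\le\frac\DX r\sum_i(\|\chi_i\|-\tau_0)_+ .
\]
We have $\|\chi_i\|\le2$, and $\Pr[\|\chi_i\|>\tau_0]\le1/m$ by Lemma~\ref{lem:alloc}(ii). So the expectation of the right side is at most $2\DX/m=O(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If the first term in the minimum is no larger than the second, use Proposition~\ref{prop:basic}. Otherwise, note that $\sqrt{p_\delta\DX\DU}$ is the geometric mean of $p_\delta\sqrt n\DX$ and $\DU/\sqrt n$. It is smaller than the former, so it exceeds the latter. Proposition~\ref{prop:smooth} with $\tau_0\le1$ then gives the bound.
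\end{proof}

\subsubsection{User-Level Joint-DP}

Deleting a typical user changes $\pi$ much less than inserting an arbitrary one. We now give a mechanism that is private on all inputs and whose error depends only on the effect of deletions.

Set $\gamma=1/(nm)$ and $K=\lceil\frac2\eps\log\frac{12}{\gamma\delta}\rceil=O(\Lambda/\eps)$. Let $\mathcal I_t$ be the family of sets $A\subseteq[N]$ that omit at most $t$ users. Let $\pi_A$ be the density \eqref{eq:pi} with each $W_j$ computed from the records of the users in $A\cap I_j$. For $A\in\mathcal I_K$, define the pointwise envelopes
\[
\underline\pi_A=\min_{A'\subseteq A,\ A'\in\mathcal I_{2K}}\pi_{A'},\qquad
\overline\pi_A=\max_{A'\subseteq A,\ A'\in\mathcal I_{2K}}\pi_{A'} .
\]
Call $A\in\mathcal I_K$ \emph{stable} if $\int\overline\pi_A\le4$. Put
\[
\rho(u)=\max_{A\text{ stable}}e^{-\eps(N-|A|)/2}\,\underline\pi_A(u),
\]
with $\rho=0$ if no set is stable. The \emph{envelope mechanism} adds an atom of mass $\gamma$ at $0$ to the measure $\rho(u)\,du$, normalizes, and draws one sample.

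\begin{lemma}[Envelope mechanism]\label{lem:env}
The envelope mechanism is $(\eps,\delta)$-DP. Moreover, fix the data and suppose that every $A\in\mathcal I_{2K}$ satisfies $\pi_A\propto\pi e^{\Delta_A}$ with $|\Delta_A|\le H$, for a single function $H$ on $\U$. Let $\zeta=\E_\pi(e^H-3/2)_+$. Then the output $u$ satisfies
\[
\E\,\err(u)\le12\,\E_\pi\err+(8\zeta+4\gamma)\DU .
\]
\end{lemma}

\begin{proof}
Let $\calS$ and $\calS'$ differ in user $i$, and let $A$ be stable for $\calS$. Suppose first that $|A|>N-K$. Removing $i$ can only lower the upper envelope and raise the lower one, and the envelopes of $A\setminus\{i\}$ are the same for both datasets. So $A\setminus\{i\}$ is stable for $\calS'$, and the term of $A$ in $\rho$ is at most $e^{\eps/2}\rho'$.

To handle the stable sets with $|A|=N-K$, fix any one stable set $A_0$. Then $A\cap A_0\in\mathcal I_{2K}$, so $\underline\pi_A\le\pi_{A\cap A_0}\le\overline\pi_{A_0}$. Thus either $\rho=0$ or
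\[
\rho\le e^{\eps/2}\rho'+e^{-\eps K/2}\,\overline\pi_{A_0}.
\]
The last term has mass at most $4e^{-\eps K/2}\le\gamma\delta/3$. The same argument applies with the datasets exchanged. Let $Z,Z'\ge\gamma$ be the two normalizing constants, and let $P,P'$ be the output distributions. Then $Z'/Z\le e^{\eps/2}+\delta/3$, and
\[
P(O)\le e^{\eps/2}\frac{Z'}ZP'(O)+\frac\delta3\le e^\eps P'(O)+\delta .
\]

The utility claim is trivial if $\zeta>1/2$. Otherwise $\E_\pi e^H\le2$, and so $\E_\pi e^{-H}\ge1/2$. It follows that $\frac12e^{-H}\pi\le\pi_A\le2e^H\pi$ for all $A\in\mathcal I_{2K}$. Hence $[N]$ is stable, $Z\ge1/4$, and $\rho\le2e^H\pi$. We conclude that $\E\,\err(u)\le4(3\E_\pi\err+2\zeta\DU+\gamma\DU)$.
\end{proof}

A union bound over $\mathcal I_{2K}$ would cost an extra power of $K$, and hence of $1/\eps$. We instead build $H$ from quantities attached to single users. Let $\bar q=q$ if $r>2K$, and $\bar q=p$ otherwise.

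\begin{proposition}\label{prop:user}
If $\alpha\ge R/\sqrt{nm}+C\Lambda^2(\bar q\DU+q\sqrt\nu\DX)$, then the envelope mechanism has $\E\,\err(u)=O(\alpha)$.
\end{proposition}

\begin{proof}
Condition on the records, but not on their allocation. For a record $z$ of owner $j$, let $a_z(u)$ be $h(x_j(u),u,z)$ minus its mean under $\pi$. Choose subgradients $w_z(u)\in\partial_xh(x_j(u),u,z)$ that satisfy \eqref{eq:opt} with $\hat x=x_j(u)$, say the tuple of least norm. None of these objects depends on the allocation.

For $i\in I_j$, let $\xi_i(u)$ be the average of $a_z(u)$ over user $i$ minus its average over owner $j$. Define $\chi_i(u)$ from $w_z(u)$ in the same way. Both sum to zero over $I_j$. Put $\xi_*=\max_{i\in[N]}|\xi_i|$ and $\chi_*=\max_{i\in[N]}\|\chi_i\|$.

\emph{A bound for all deletions.} Let $A\in\mathcal I_{2K}$ omit $t_j$ users of owner $j$, and let $W_{j,A}$ be that owner's resulting function. Suppose that $t_j<r$, and let $\xi$ and $\chi$ be the averages of $\xi_i$ and $\chi_i$ over $A\cap I_j$. Since the full sums vanish and $\min\{t_j,r-t_j\}/(r-t_j)\le2t_j/r$,
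\[
|\xi|\le\frac{2t_j}r\xi_*,\qquad\|\chi\|\le\frac{2t_j}r\chi_* .
\]
At $x_j(u)$, the objective defining $W_{j,A}(u)$ equals $W_j(u)+\xi(u)+c_{j,A}$, where $c_{j,A}$ does not depend on $u$. By \eqref{eq:opt}, moving to $x_j(u)+y\in\X$ changes it by at least $\ip\chi y+\frac\lambda2\|y\|^2$. Therefore
\[
|W_{j,A}-W_j-c_{j,A}|\le|\xi|+\min\Big\{\frac{\|\chi\|^2}{2\lambda},\ \DX\|\chi\|\Big\}.
\]
If instead $t_j=r$, then $W_{j,A}=0$. This happens for at most $2K/r$ owners, and for none if $r>2K$. Sum over the owners, using $\sum_jt_j\le2K$. The hypothesis of Lemma~\ref{lem:env} holds with $H=H_1+H_2+H_3$, where
\begin{gather*}
H_1=\frac{4K\beta}N\xi_*,\qquad
H_2=\min\Big\{\frac{8K^2\beta n}{N^2\lambda}\chi_*^2,\ \frac{4K\beta\DX}N\chi_*\Big\},\\
H_3=\mathbf 1_{\{r\le2K\}}\,\frac{2K\beta}N\max_j|W_j-\E_\pi W_j| .
\end{gather*}

\emph{The size of $H$.} Take expectations over the allocation and $u\sim\pi$, which are independent. Let $\theta=1+5\log(nm)$, so that $\theta K\eps=O(\Lambda^2)$. By the assumption on $\alpha$, the quantity
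\[
\eta=\theta K\eps\,(\bar q\DU+q\sqrt\nu\DX)/\alpha
\]
is at most a sufficiently small constant. We use the identity $\eps q=\sqrt\ell/(N\sqrt b)$ in the next two estimates.
\begin{itemize}
\item Each $a_z$ is $\sigma$-subgaussian by Lemma~\ref{lem:conc}, and $3\theta H_1\le12\eta\sqrt b\,\xi_*/\sigma$. Lemma~\ref{lem:alloc}(i), summed over users and both signs, gives $\E e^{3\theta H_1}\le4N$.
\item If $\nu=n$, the first term of $H_2$ gives $3\theta H_2\le24\eta^2b\chi_*^2$. If $\nu=\ell$, the second gives $3\theta H_2\le12\eta\sqrt b\,\chi_*$. In either case $3\theta H_2\le1+b\chi_*^2/32$. Lemma~\ref{lem:alloc}(ii), applied at each $u$, gives $\E e^{3\theta H_2}\le2eN$.
\item Each $W_j$ is $(\DU/\sqrt\ell)$-subgaussian. Since $\bar q=p$ when $r\le2K$, we have $3\theta H_3\le6\eta\frac{\sqrt\ell}\DU\max_j|W_j-\E_\pi W_j|$. So $\E e^{3\theta H_3}\le2en$.
\end{itemize}
By H\"older's inequality, $\E e^{\theta H}\le6N$. Consequently
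\[
\E\zeta\le(2/3)^{\theta-1}\,\E e^{\theta H}\le\frac{6N}{(nm)^2}\le\frac6{nm}.
\]
Now average Lemma~\ref{lem:env} over the data and use the utility part of Proposition~\ref{prop:basic}. The error is at most $168\alpha+52\DU/(nm)=O(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Publishing $u=0$ gives $\err(u)\le\DU$. Also $\bar q\le p$ always, and $\bar q=q$ under the hypothesis of (c). It therefore suffices to achieve
\[
\E\,\err(u)=O\big(R/\sqrt{nm}+\Lambda^2(\bar q\DU+\Gamma)\big).
\]
If $\Gamma=q\sqrt\nu\DX$, this is Proposition~\ref{prop:user}. Otherwise $\Gamma=\sqrt{q\DX\DU}<q\sqrt n\DX$, so $\DX>0$ and $\DU/\sqrt n\le\Gamma$. Set
\[
\alpha=C\big(\DX/\sqrt m+\Lambda^2\bar q\DU+\Lambda\Gamma\big).
\]

\emph{Case 1: $\alpha\le\DX/\sqrt b$.} We have $\tau_0p_\delta\le6\Lambda q$ and
\[
p_\delta\DU\le\sqrt\Lambda\,q\sqrt b\,\DU\le\sqrt\Lambda\,\Gamma^2/\alpha\le\alpha/C^2 .
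\]
So Proposition~\ref{prop:smooth} applies and gives error $O(\alpha)$.

\emph{Case 2: $\alpha>\DX/\sqrt b$.} Here a single user has enough records to fit a personalized parameter. Let $m_0=\lceil\DX^2/\alpha^2\rceil\le b$. From each user's records form $\lfloor b/m_0\rfloor\ge b/(2m_0)$ disjoint batches of size $m_0$. Treat a batch $T$ as one record with loss $W(u;T)$.

This is an instance with the same users and no personalized parameter. By \eqref{eq:bias}, its population objective is uniformly within $2\alpha$ of $\frac1n\sum_jF_j$. Its value of $p$ is unchanged, its values of $K$ and $\Lambda$ are no larger, and its value of $q$ is at most $\sqrt{2m_0}\,q\le\sqrt2(1+\DX/\alpha)q$. Proposition~\ref{prop:user}, applied to this instance with its own target error, gives error
\[
O\Big(\frac\DU{\sqrt n}+\Lambda^2\bar q\DU+\frac{\Lambda^2q\DX\DU}\alpha\Big)=O(\alpha).\qedhere
\]
\end{proof}

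\subsection{Discussions}

The table compares the bounds with $L=1$, omitting logarithms and the trivial cap $\DU$. All rows have the same non-private term $\DX/\sqrt m+\DU/\sqrt{nm}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
&Shared privacy cost&Personalized privacy cost\\
\midrule
Huang et al.~\cite{HJL}&$\sqrt b\,q\DU$&$\sqrt b\,q\sqrt n\DX$\\
Theorem~\ref{thm:main}, any $r$&$\sqrt b\,q\DU$&$\min\{q\sqrt\nu\DX,\sqrt{q\DX\DU}\}$\\
Theorem~\ref{thm:main}, $r\ge C\Lambda/\eps$&$q\DU$&$\min\{q\sqrt\nu\DX,\sqrt{q\DX\DU}\}$\\
\bottomrule
\end{tabular}
\end{center}

A natural baseline is for every owner to train its own copy of $u$, with loss $O((\DX+\DU)/\sqrt m)$. This does not output a shared parameter, so our lower bounds do not cover it. The following two examples compare against it, ignoring logarithms.

At the user level, suppose that $\DX\le\DU/\sqrt n$. The privacy term of \eqref{eq:old} is below the baseline only when $\ell\ll\eps^2n^2r/b$, so it stops favoring collaboration as users collect more records. With part (c), the condition becomes $\ell\ll\eps^2n^2r$.

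At the record level, take $\eps=\DU=1$, $\DX=m^{-1/2}$, $n=m^2$ and $\ell=m^4$. Both \eqref{eq:old} and the baseline are of order $m^{-1/2}$. Part (a) gives $m^{-3/4}$, and the next section shows that this exponent is optimal for large $k$.

\section{Lower Bounds}

Let $\mathcal M$ be the minimax excess population loss of user-level $(\eps,\delta)$ joint-DP algorithms. The worst case is over domains of the given ambient dimensions and diameters, convex $L$-Lipschitz losses, and distributions for which the $f_j$ have minimizers with a common $u^*$. The algorithm knows the domains and the loss.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le10$, $0<\delta\le c(nm)^{-2}$ and $k\ge\ell$.
\begin{itemize}
\item[(a)] For every $r$, we have $\mathcal M=\Omega(L\Psi(q))$.
\item[(b)] If $r\le\log(1/\delta)/(4\eps)$ and $\ell\ge C(1+r\eps)$, then $\mathcal M=\Omega(L\Psi(p))$.
\end{itemize}
With $\Gamma$ removed from $\Psi$, both statements hold for every $k\ge1$.
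\end{theorem}

Again take $L=1$. Joint-DP implies that $u$ is DP with respect to every user, and the excess loss is at least $\E\,\err(u)$. It suffices to prove each term of $\Psi$ separately, capping at $\DU$ those inside the minimum. We use the following form of the fingerprinting lemma \cite{DSSUV,KLSU}.

\begin{lemma}[Fingerprinting]\label{lem:fp}
Let $0<a\le1$, and let $\vartheta$ be uniform on $[-a,a]^d$. Given $\vartheta$, draw $M$ groups of $b$ independent records $z\in\{\pm1\}^d$, with independent coordinates and mean $\vartheta$. Let $v$ be a randomized function of the records with $\|v\|\le1$. Define $Y_i\in\mathbb R^d$ by
\[
Y_{i,t}=\frac{a^2-\vartheta_t^2}{1-\vartheta_t^2}\sum_{z\text{ in group }i}(z_t-\vartheta_t).
\]
Then
\begin{equation}\label{eq:fp}
2\,\E\ip\vartheta v=\sum_{i=1}^M\E\ip{Y_i}v .
\end{equation}
Moreover, $\E[\|\vartheta\|-\ip\vartheta v]\ge a\sqrt d/4$ under either of the following conditions:
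\begin{itemize}
\item[(i)] $a\le1/(2\sqrt{Mb})$;
\item[(ii)] $v$ is $(\eps,\delta)$-DP for changes of one group, $\delta\le1/(16Mb)$, and $a\le\sqrt d/(4(e^\eps-1)M\sqrt b)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi(\vartheta)=\E[v\mid\vartheta]$. Differentiating the likelihood gives $(a^2-\vartheta_t^2)\,\partial_t\phi_t=\E[v_t\sum_iY_{i,t}\mid\vartheta]$. Integration by parts gives $\E[(a^2-\vartheta_t^2)\,\partial_t\phi_t]=2\E[\vartheta_t\phi_t]$. Summing over $t$ proves \eqref{eq:fp}.

Since $\E\|\vartheta\|\ge\E\|\vartheta\|_1/\sqrt d=a\sqrt d/2$, it remains to bound the right side of \eqref{eq:fp} by $a\sqrt d/2$. The weights in $Y_i$ are at most $a^2$. Under (i), use $\E\|\sum_iY_i\|\le a^2\sqrt{Mbd}$.

Under (ii), let $v'$ be the output after group $i$ is resampled. Then $\ip{Y_i}{v'}$ has mean zero and second moment at most $a^4b$. Also $\|Y_i\|\le2a^2b\sqrt d$. Applying the DP inequality to positive and negative parts gives
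\[
\E\ip{Y_i}v\le(e^\eps-1)a^2\sqrt b+4\delta a^2b\sqrt d\le\frac{a\sqrt d}{2M}.\qedhere
\]
\end{proof}

\subsection{The Cost of Personalization}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
First let the domains be centered balls. Give all owners the same distribution from Lemma~\ref{lem:fp} with $d=\ell$, and take $h=-\ip zu/\sqrt\ell$. With $v=2u/\DU$, the excess loss is $\frac\DU{2\sqrt\ell}(\|\vartheta\|-\ip\vartheta v)$. Conditions (i) and (ii) with $M=N$ give $\Omega(\DU/\sqrt{nm})$ and $\Omega(\DU\min\{1,q\})$. Next use the same linear loss on one coordinate of $x$, with an independent $\vartheta$ for each owner. Condition (i) with $M=r$ gives $\Omega(\DX/\sqrt m)$.

It remains to prove $\mathcal M=\Omega(\Gamma_0)$, where $\Gamma_0=\min\{\DU,\Gamma\}$. If $q\ge1$ or $\DX\le q\DU$, then $\Gamma_0\le\DU\min\{1,q\}$ and we are done. Otherwise $\DX\ge\Gamma_0$. Set
\[
B=\min\{\nu,\lfloor\DU^2/\Gamma_0^2\rfloor\}\ge1,\qquad d=\lfloor\ell/B\rfloor,\qquad
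a=\min\Big\{1,\ \frac\DU{\DX\sqrt B},\ cq\sqrt B\Big\}.
\]
We build an instance in which each of $B$ blocks of $u$ must track the personalized parameters of one team of owners.

Let $\X$ be the ball of radius $\DX/2$ in $\mathbb R^d$, and let $\U$ be the product of $B$ balls of radius $\DU/(2\sqrt B)$ in $\mathbb R^d$. Unused coordinates are zero. Write $x=\frac\DX2y$ and $u=\frac\DU{2\sqrt B}(v_1,\dots,v_B)$. Form $B$ teams of $\lfloor n/B\rfloor$ owners. These contain at least half of the owners, and the others receive a dummy record with zero loss.

Team $i$ has an independent parameter $\vartheta^{(i)}$, uniform on $[-a,a]^d$. Its records are pairs $(i,z)$ with $z$ drawn as in Lemma~\ref{lem:fp}. Define
\[
h(x,u,(i,z))=\frac\DX8\Big(-\frac{\ip zy}{\sqrt d}+a\|y-v_i\|\Big).
\]
This loss is convex, $\frac12$-Lipschitz in $x$ and $\frac14$-Lipschitz in $u$. Since $\|\vartheta^{(i)}\|/\sqrt d\le a$, the population loss of an owner $j$ in team $i$ is minimized at $y=v_i$. Thus
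\[
F_j(u)=-\frac\DX{8\sqrt d}\ip{\vartheta^{(i)}}{v_i}.
\]
Different teams use different blocks, so a common minimizer $u^*$ exists.

A team has $M\le N/B$ users and $d\ge\ell/(2B)$, so $\sqrt d/(\eps M\sqrt b)\ge q\sqrt{B/2}$. Hence Lemma~\ref{lem:fp}(ii) applies to each $v_i$, with the other teams' data treated as internal randomness. It yields
\[
\E\,\err(u)\ge\frac{a\DX}{64}=\frac1{64}\min\Big\{\DX,\ \frac\DU{\sqrt B},\ cq\sqrt B\DX\Big\}.
\]
The first two entries are at least $\Gamma_0$. For the third, the choice of $B$ gives
\[
q\sqrt B\DX\ge\min\Big\{q\sqrt\nu\DX,\ \frac{q\DX\DU}{\sqrt2\,\Gamma_0}\Big\}\ge\frac{\Gamma_0}{\sqrt2}.\qedhere
\]
\end{proof}

The construction uses only $\lfloor\ell/B\rfloor$ personalized coordinates, so $k\ge\ell$ can be weakened to $k\ge\lfloor\ell/B\rfloor$.

\subsection{Few Users per Owner}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By part (a), it suffices to prove $\mathcal M=\Omega(\DU\min\{1,p\})$. Set
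\[
\eps'=1+r\eps,\qquad n_0=\min\Big\{n,\Big\lceil\frac1{r\eps}\Big\rceil\Big\},\qquad
M=\min\Big\{\Big\lfloor\frac n{n_0}\Big\rfloor,\ \Big\lfloor\frac{\sqrt{\ell/\eps'}}{108}\Big\rfloor\Big\}\ge1 .
\]
Draw $\vartheta$ and $z_1,\dots,z_M$ as in Lemma~\ref{lem:fp}, with $d=\ell$, $a=1$ and groups of size one. For each $i$, give $n_0$ owners the point mass at $z_i$. The remaining owners have zero loss. Let $\U$ be a centered ball, write $v=2u/\DU$, and use the $1$-Lipschitz loss
\[
h(x,u,z)=\frac\DU2\Big(\frac16-\frac{\ip zv}{\sqrt\ell}\Big)_+ .
\]

Changing $z_i$ changes $n_0r$ users, and $n_0r\eps\le\eps'$. By (F4), $v$ is $(\eps',\delta')$-DP as a function of $z_1,\dots,z_M$, where $\delta'=n_0re^{\eps'}\delta$. The hypotheses give $M\delta'\le eN\delta^{3/4}\le e\delta^{1/4}\le1/72$.

Here $Y_i=z_i-\vartheta$. If $v'$ is the output after $z_i$ is resampled, Hoeffding's inequality gives $\Pr[\ip{Y_i}{v'}>t]\le e^{-t^2/2}$. Therefore
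\[
\E\ip{Y_i}v\le\sqrt{2\eps'}+\int_{\sqrt{2\eps'}}^\infty e^{\eps'-t^2/2}\,dt+2\sqrt\ell\,\delta'\le3\sqrt{\eps'}+2\sqrt\ell\,\delta' .
\]
Combining this with \eqref{eq:fp},
\[
\frac1M\sum_i\E\ip{z_i}v=\Big(\frac12+\frac1M\Big)\sum_i\E\ip{Y_i}v\le\frac92M\sqrt{\eps'}+3M\delta'\sqrt\ell\le\frac{\sqrt\ell}{12}.
\]
So the variable $G=\frac1M\sum_i(\frac16-\ip{z_i}v/\sqrt\ell)_+$ satisfies $\E G\ge1/12$. It also satisfies $G\le7/6$.

Let $O$ be the event that $\ip{z_i}\vartheta\ge\ell/6$ for all $i$. Each of these inner products is a sum of $\ell$ independent terms in $[-1,1]$ with mean $1/3$. Hence $\Pr[O^c]\le\sqrt\ell\,e^{-\ell/72}\le1/28$ for $\ell\ge C$, and $\E[G\mathbf 1_O]\ge1/24$. On $O$, the point $v=\vartheta/\sqrt\ell$ gives every owner zero loss. Thus some realization has a common minimizer and excess loss at least $\DU n_0M/(48n)$.

If $M=\lfloor n/n_0\rfloor$, this is at least $\DU/96$. Otherwise $n_0=\lceil1/(r\eps)\rceil$ and $M\ge\sqrt{\ell/\eps'}/216$. Considering $r\eps\le1$ and $r\eps>1$ separately gives $n_0/\sqrt{\eps'}\ge1/(\sqrt2\,r\eps)$. The excess loss is then $\Omega(p\DU)$.
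\end{proof}

Theorem~\ref{thm:informal} follows from Theorems~\ref{thm:main} and~\ref{thm:lower}, because $\Lambda=O(\log(1/\delta))$ when $\delta\le c(nm)^{-2}$, and $p=q$ when $r=m$.

\section{Conclusion}

We improved the excess loss of joint-DP SCO across data owners at both the record level and the user level. In the regimes of Theorem~\ref{thm:informal}, the new bounds are optimal up to logarithms among bounds that do not depend on $k$. When $\sqrt\nu\DX\le\DU$ or $\ell\le\eps^2nr$, the term $\Gamma$ is dominated by the others, and they are optimal for every $k\ge1$.

We have not determined the exact dependence on a small $k$ in the remaining cases, the right logarithmic factors, or the behavior inside the constant-factor window around $r=\log(1/\delta)/\eps$. It also remains open whether the user-level rates can be attained in polynomial time.

\end{document}
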